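# A sharp comparison of the optimal regularization parameters in two-step cross-power spectrum estimation for arbitrary stationary signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-power spectrum of a hidden multivariate process is often computed from a regularized solution of a linear inverse problem. Vallarino, Sommariva, Piana and Sorrentino proved that the best Tikhonov parameter for this purpose is less than half the best parameter for the signal itself, provided that signal and noise are Gaussian and white in both space and time. We remove these assumptions on the signal. For every forward matrix and every stationary signal observed in white noise, we prove that the ratio of the two parameters is less than $0.53285\ldots$, and that no smaller constant works. We also determine the sharp constant as a function of a spectral peakedness index $\gamma\in[1,36]$. In particular, the factor $1/2$ is valid for all spatial covariances exactly when $\gamma\ge1.137\ldots$. For truncated SVD we show that the cross-power spectrum never calls for fewer components than the signal. Finally, the ordering of the Tikhonov parameters persists under mildly coloured noise, whereas under strongly coloured noise their ratio is unbounded.

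*Keywords:* regularization theory, stationary processes, cross-power spectrum, parameter choice, sharp constants, M/EEG functional connectivity.

## 1. Introduction

In many dynamical inverse problems the dependence between the components of a hidden signal matters as much as the signal itself. The standard example is functional connectivity in magneto- and electro-encephalography (M/EEG). There one usually inverts the sensor data first, and then computes the cross-power spectrum of the reconstructed source time series [6]. The first step requires a regularization parameter. We write $\lambda_{\mathbf x}^*$ for the value that is best for the time series and $\lambda_{\mathbf S}^*$ for the value that is best for the cross-spectrum.

Hincapié et al. [3] found in simulations that connectivity calls for much less regularization than source power. Vallarino, Sommariva, Piana and Sorrentino [8] gave a theoretical explanation. They proved that $\lambda_{\mathbf S}^*<\lambda_{\mathbf x}^*/2$ for the Tikhonov method and that $\lambda_{\mathbf S}^*=\lambda_{\mathbf x}^*$ for truncated singular value decomposition (tSVD). Their signal is a white Gaussian process with covariance $\omega^2\mathbf I$, so its sources have equal strength, no rhythms and no interactions. On the basis of preliminary computations they suggested that temporal structure would lower $\lambda_{\mathbf S}^*$ further.

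As far as we know, later comparisons of the two parameters have been numerical. For coupled autoregressive sources and normalized errors, the ratio $\lambda_{\mathbf S}^*/\lambda_{\mathbf x}^*$ was below $1/2$ in all the simulations of [9], and it decreased as the spectra became more peaked. Other connectivity measures were examined in [7] and EEG resting-state networks in [4], while [1] develops a sparse one-step alternative.

Here we ask what can be proved for a signal with arbitrary spatial and temporal correlations. The argument of [8] does not extend to this case. It relies on the explicit value of $\lambda_{\mathbf x}^*$ and on the fact that each singular component, taken alone, prefers a parameter below $\lambda_{\mathbf x}^*/2$. For a general signal neither is available, and the errors may have several local minima.

We will prove that, under white measurement noise, the Tikhonov parameters always satisfy

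$$\lambda_{\mathbf S}^*<c(1)\,\lambda_{\mathbf x}^*,\qquad c(1)=0.53285\ldots,$$

and that this constant is optimal. The factor $1/2$ is therefore false in general, but by less than seven per cent. The number $c(1)$ is the first of an explicit family of sharp constants $c(\gamma)$, which decrease as the spectrum becomes more peaked. We will also prove the suggestion of [8] about temporal structure. For signals with covariance $\omega^2\mathbf I$ we obtain the factor $1/(1+\sqrt\gamma)$, whose case $\gamma=1$ contains the Tikhonov theorem of [8].

The main step is an inequality between the derivatives of the two errors, taken at different values of the parameter. To pass from derivatives to global minimizers we use the idea behind the interval dominance order of Quah and Strulovici [5].

Section 2 states the problem, and Section 3 writes the errors in terms of filter factors. Section 4 contains the comparison theorems, the main one being Theorem 2. Section 5 treats coloured noise, and Section 6 discusses what remains open.

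## 2. Statement of the problem

Let $\mathbf X(t)\in\mathbb R^N$ and $\mathbf N(t)\in\mathbb R^M$, $t\in\mathbb Z$, be independent, zero-mean, stationary processes with finite second moments. We observe

$$\mathbf Y(t)=\mathbf G\mathbf X(t)+\mathbf N(t).$$

As in [8], $M\le N$ and $\mathbf G=\mathbf U\boldsymbol\Sigma\mathbf V^t$ has singular values $\sigma_1\ge\dots\ge\sigma_M>0$. We denote the columns of $\mathbf U$ and $\mathbf V$ by $\mathbf u_i$ and $\mathbf v_i$. We exclude the trivial case $\mathbf G\mathbf X\equiv0$.

Given a realization $\mathbf y(t)$, the two steps are the following.

(i) The signal is estimated by

$$\mathbf x_\lambda(t)=\mathbf W_\lambda\mathbf y(t),\qquad \mathbf W_\lambda=\sum_{i=1}^M\frac{\varphi_i}{\sigma_i}\mathbf v_i\mathbf u_i^t,$$

where the $\varphi_i$ are filter factors [2]. For tSVD, $\lambda\in\{1,\dots,M\}$, and $\varphi_i$ equals $1$ for $i\le\lambda$ and $0$ otherwise. For the Tikhonov method, $\lambda\in[0,\infty]$ and $\varphi_i=\sigma_i^2/(\sigma_i^2+\lambda)$.

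(ii) The cross-spectrum is estimated by applying Welch's method [10] to $\mathbf x_\lambda$. For a series $\mathbf z$, a window $w$ of length $L$ with $\sum_t w(t)^2=1$, and $P$ segments with step $d$, this estimator is

$$\mathbf S^{\mathbf z}(f)=\frac1P\sum_{p=0}^{P-1}\hat{\mathbf z}^p(f)\hat{\mathbf z}^p(f)^*,\qquad \hat{\mathbf z}^p(f)=\sum_{t=0}^{L-1}w(t)\,\mathbf z(pd+t)\,e^{-2\pi ift/L}.$$

We allow two meanings for the spectrum $\mathbf S^{\mathbf Z}(f)$ of a process $\mathbf Z$ and for the frequency average $\langle\cdot\rangle$.

- In the *Welch setting*, $\mathbf S^{\mathbf Z}(f)$ is the expectation of $\mathbf S^{\mathbf z}(f)$, and $\langle\cdot\rangle$ is the mean over $f=0,\dots,L-1$.
- In the *density setting*, $\mathbf S^{\mathbf Z}(f)$ is the spectral density, assumed square integrable, and $\langle\cdot\rangle$ is the integral over $[-\frac12,\frac12]$.

In both cases $\mathbf S^{\mathbf Z}(f)$ is Hermitian positive semidefinite, $\langle\mathbf S^{\mathbf Z}\rangle$ is the covariance of $\mathbf Z(t)$, and $\mathbf S^{\mathbf Y}=\mathbf G\mathbf S^{\mathbf X}\mathbf G^t+\mathbf S^{\mathbf N}$. Our statements hold in both settings unless one is specified. We assume

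$$\mathbf S^{\mathbf N}(f)=\alpha^2b(f)\,\mathbf I_M,\qquad \alpha>0,\quad\langle b\rangle=1,$$

and call the noise *white* if $b\equiv1$. Temporally white noise with a known nonsingular covariance is brought to this form by prewhitening the data and $\mathbf G$.

**Definition 1.** The reconstruction errors are

$$\varepsilon_{\mathbf x}(\lambda)=E\|\mathbf W_\lambda\mathbf Y(t)-\mathbf X(t)\|_2^2,\qquad \varepsilon_{\mathbf S}(\lambda)=\big\langle\|\mathbf W_\lambda\mathbf S^{\mathbf Y}\mathbf W_\lambda^t-\mathbf S^{\mathbf X}\|_F^2\big\rangle .$$

The symbols $\lambda_{\mathbf x}^*$ and $\lambda_{\mathbf S}^*$ denote arbitrary global minimizers of these functions. Uniqueness is not assumed.

In the Welch setting these errors are, under a mixing assumption, the long-record limits of the sample errors

$$\frac1T\sum_{t=0}^{T-1}\|\mathbf x_\lambda(t)-\mathbf x(t)\|_2^2,\qquad \frac1L\sum_{f=0}^{L-1}\|\mathbf S^{\mathbf x_\lambda}(f)-\mathbf S^{\mathbf x}(f)\|_F^2. \tag{1}$$

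The theorems of [8] are proved in the same limit. Corollary 3 transfers our main result to (1).

## 3. The two errors in terms of filter factors

We describe the signal in the basis of right singular vectors by setting

$$A_{ij}(f)=\mathbf v_i^t\,\mathbf S^{\mathbf X}(f)\,\mathbf v_j,\qquad \omega_i^2=\langle A_{ii}\rangle=E(\mathbf v_i^t\mathbf X(t))^2 .$$

Then $A_{ii}\ge0$, and $\omega_i>0$ for at least one $i\le M$. Put $\varphi_i=0$ for $i>M$. The following is a rearrangement of [8, Proposition 1].

**Proposition 1.** *For any filter factors,*

$$\varepsilon_{\mathbf x}=\sum_{i=1}^N(1-\varphi_i)^2\omega_i^2+\sum_{i=1}^M\varphi_i^2\frac{\alpha^2}{\sigma_i^2}, \tag{2}$$

$$\varepsilon_{\mathbf S}=\sum_{i=1}^M\Big\langle\Big((1-\varphi_i^2)A_{ii}-\varphi_i^2\frac{\alpha^2b}{\sigma_i^2}\Big)^2\Big\rangle+\sum_{i\ne j}(1-\varphi_i\varphi_j)^2\langle|A_{ij}|^2\rangle+\sum_{i>M}\langle A_{ii}^2\rangle. \tag{3}$$

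*Proof.* The component of $\mathbf W_\lambda\mathbf Y-\mathbf X$ along $\mathbf v_i$ is $(\varphi_i-1)\mathbf v_i^t\mathbf X$ plus, for $i\le M$, the independent term $\varphi_i\mathbf u_i^t\mathbf N/\sigma_i$. This gives (2). In the same basis, the $(i,j)$ entry of $\mathbf W_\lambda\mathbf S^{\mathbf Y}\mathbf W_\lambda^t-\mathbf S^{\mathbf X}$ is $(\varphi_i\varphi_j-1)A_{ij}$ plus, for $i=j\le M$, the term $\varphi_i^2\alpha^2b/\sigma_i^2$. The Frobenius norm is orthogonally invariant, so (3) follows. ∎

The second sum in (3) can only grow when regularization is strengthened. Under white noise, the first sum depends on the temporal structure only through the numbers $\langle A_{ii}^2\rangle$. This suggests the next definition.

**Definition 2.** For $\gamma\ge1$, the signal is *$\gamma$-peaked* if $\langle A_{ii}^2\rangle\ge\gamma\,\omega_i^4$ for $i=1,\dots,M$.

**Remark 1.** By the Cauchy–Schwarz inequality, *every signal is 1-peaked*. For the same reason, a signal whose spectrum is supported on a fraction $1/\gamma$ of the frequencies is $\gamma$-peaked for every $\mathbf G$. The index is a normalized, componentwise relative of the spectral complexity coefficient of [9].

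## 4. Comparing the optimal regularization parameters

### 4.1. Truncated SVD

The tSVD case shows the structure of the argument without much computation.

**Theorem 1.** *Consider tSVD with white noise and an arbitrary signal. The largest minimizer of $\varepsilon_{\mathbf S}$ is at least as large as every minimizer of $\varepsilon_{\mathbf x}$.*

*Proof.* Let $m=\lambda_{\mathbf x}^*$, $e_j=\varepsilon_{\mathbf x}(j)-\varepsilon_{\mathbf x}(m)\ge0$ and $\nu_j=\alpha^2/\sigma_j^2$. By Proposition 1,

$$\varepsilon_{\mathbf S}(j)-\varepsilon_{\mathbf S}(j-1)\le\nu_j^2-\omega_j^4\le2\nu_j(\nu_j-\omega_j^2)=2\nu_j(e_j-e_{j-1}).$$

The sequence $\nu_j$ is nondecreasing and $e_m=0$. For $k<m$, summation by parts gives

$$\varepsilon_{\mathbf S}(m)-\varepsilon_{\mathbf S}(k)\le-2\nu_{k+1}e_k-2\sum_{j=k+1}^{m-1}(\nu_{j+1}-\nu_j)e_j\le0 .$$

Hence $\varepsilon_{\mathbf S}$ has a minimizer in $\{m,\dots,M\}$. ∎

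**Remark 2.** The equality of the two parameters found in [8] does not persist. If $\mathbf S^{\mathbf X}=\omega^2g(f)\mathbf I$ with $\langle g\rangle=1$, the increments of the two errors are $\nu_j-\omega^2$ and $\nu_j^2-\langle g^2\rangle\omega^4$. These can change sign at different indices whenever $g$ is not constant.

### 4.2. Tikhonov

For $\lambda>0$ we introduce the dimensionless quantities

$$s_i=\frac{\sigma_i^2}{\lambda},\qquad a_i(f)=\frac{\lambda A_{ii}(f)}{\alpha^2},\qquad \bar a_i=\langle a_i\rangle=\frac{\lambda\omega_i^2}{\alpha^2}.$$

**Corollary 1.** *For the Tikhonov method and all $\lambda,\kappa>0$,*

$$\varepsilon_{\mathbf x}'(\kappa\lambda)=\frac{2\alpha^2}{\lambda^2}\sum_{i=1}^M\frac{s_i(\kappa\bar a_i-1)}{(s_i+\kappa)^3}, \tag{4}$$

$$\varepsilon_{\mathbf S}'(\lambda)\ge\frac{4\alpha^4}{\lambda^3}\sum_{i=1}^M\frac{s_i}{(s_i+1)^5}\Big\langle s_i(2s_i+1)a_i^2+(1+2s_i-s_i^2)\,a_ib-s_ib^2\Big\rangle, \tag{5}$$

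*with equality in (5) if $(A_{ij})$ is diagonal. Moreover, $0<\lambda_{\mathbf x}^*<\infty$ and $\lambda_{\mathbf S}^*>0$.*

*Proof.* Differentiating (2) gives

$$\varepsilon_{\mathbf x}'(\lambda)=2\sum_{i=1}^M\frac{\sigma_i^2(\lambda\omega_i^2-\alpha^2)}{(\sigma_i^2+\lambda)^3},$$

which yields (4). This derivative is negative at $0$ and positive for all large $\lambda$, so $0<\lambda_{\mathbf x}^*<\infty$.

The expression that is squared in the first sum of (3), and its derivative in $\lambda$, are respectively

$$\frac{\alpha^2}{\lambda}\,\frac{(2s_i+1)a_i-s_ib}{(s_i+1)^2}\qquad\text{and}\qquad\frac{2\alpha^2}{\lambda^2}\,\frac{s_i(s_ia_i+b)}{(s_i+1)^3}.$$

Twice their product, averaged over $f$, is the $i$-th term of (5). The second sum in (3) is nondecreasing and the third is constant, so (5) follows.

At $\lambda=0$ the two expressions become $-\alpha^2b/\sigma_i^2$ and $2(A_{ii}+\alpha^2b/\sigma_i^2)/\sigma_i^2$, while the second sum has derivative zero. Thus $\varepsilon_{\mathbf S}'(0)<0$. ∎

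For white noise and a $\gamma$-peaked signal, the average in (5) is at least $q_\gamma(s_i,\bar a_i)$, where

$$q_\gamma(s,a)=\gamma s(2s+1)a^2+(1+2s-s^2)a-s. \tag{6}$$

The next lemma is a version of the derivative criterion for interval dominance in [5].

**Lemma 1.** *Suppose that, for some constants $\kappa,C>0$,*

$$\varepsilon_{\mathbf S}'(\lambda)>\frac{2C\alpha^2}{\lambda}\,\varepsilon_{\mathbf x}'(\kappa\lambda)\qquad\text{for all }\lambda>0. \tag{7}$$

*Then $\lambda_{\mathbf S}^*<\lambda_{\mathbf x}^*/\kappa$.*

*Proof.* Let $\lambda_0=\lambda_{\mathbf x}^*/\kappa$ and $e(\mu)=\varepsilon_{\mathbf x}(\kappa\mu)-\varepsilon_{\mathbf x}(\lambda_{\mathbf x}^*)\ge0$. For $\lambda\ge\lambda_0$, integration by parts gives

$$\frac{\kappa}{2C\alpha^2}\big(\varepsilon_{\mathbf S}(\lambda)-\varepsilon_{\mathbf S}(\lambda_0)\big)\ge\int_{\lambda_0}^\lambda\frac{e'(\mu)}{\mu}\,d\mu=\frac{e(\lambda)}{\lambda}+\int_{\lambda_0}^\lambda\frac{e(\mu)}{\mu^2}\,d\mu\ge0 .$$

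So $\varepsilon_{\mathbf S}\ge\varepsilon_{\mathbf S}(\lambda_0)$ on $[\lambda_0,\infty]$. Since $\varepsilon_{\mathbf x}'(\lambda_{\mathbf x}^*)=0$, inequality (7) also gives $\varepsilon_{\mathbf S}'(\lambda_0)>0$. Hence $\varepsilon_{\mathbf S}$ takes a strictly smaller value to the left of $\lambda_0$. ∎

We now define the constants for which (7) will be proved. For $u\in[\frac14,\frac23]$ set

$$\kappa=\frac{5-4u}{u(4-3u)},\qquad C=\frac{4-3u}{u^3(5-3u)^2},\qquad s_0=\frac1{4-3u},$$

$$\beta=\kappa C=\frac{5-4u}{u^4(5-3u)^2},\qquad \Gamma=\frac{(1+\beta)^2}{8C}. \tag{8}$$

The functions $u(4-3u)$ and $u^2(5-3u)$ increase on this interval. Therefore $\kappa$ and $\beta$ strictly decrease, with $\kappa\ge7/4$ and $\beta\ge21/16$. It follows that $\Gamma=\kappa(1+\beta)^2/(8\beta)$ strictly decreases as well, from $36.1\ldots$ to $1369/1536<1$.

For $1\le\gamma\le36$ we can thus define the strictly decreasing function

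$$c(\gamma)=\frac1{\kappa(u)},\qquad\text{where }\Gamma(u)=\gamma .$$

Some of its values are listed below, with decimals rounded.

| $\gamma$ | $1$ | $1.137$ | $1.852$ | $9.449$ | $36$ |
|---|---|---|---|---|---|
| $u$ | $0.6267$ | $1-1/\sqrt6$ | $1/2$ | $1/3$ | $0.250$ |
| $c(\gamma)$ | $0.53285$ | $1/2$ | $5/12$ | $3/11$ | $0.203$ |

**Lemma 2.** *Let $u\in[\frac14,\frac23]$, with the constants defined above. For all $s>0$ and $a\ge0$,*

$$q_\Gamma(s,a)\ge C\,\frac{(s+1)^5}{(s+\kappa)^3}\,(\kappa a-1), \tag{9}$$

*and the inequality is strict if $a>0$.*

*Proof.* Put

$$p(s)=s^2+(\kappa-2)s-1,\qquad H(\zeta)=\zeta^3(10-15\zeta+6\zeta^2),\qquad \theta=\sqrt{H(u)}.$$

Since $H'(\zeta)=30\zeta^2(1-\zeta)^2$, the function $H$ increases from $0$ to $1$ on $[0,1]$.

*Step 1: inequalities between the constants.* We claim that

$$p(s_0)<0,\qquad C<\kappa^2,\qquad \beta\theta\ge1,\qquad \sqrt2\,\beta\theta s_0\ge2s_0+\kappa-2. \tag{10}$$

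For the first, $u\,p(s_0)/s_0^2=5-27u+30u^2-9u^3$. This cubic is convex on $[\frac14,\frac23]$, and its values at the endpoints are $-1/64$ and $-7/3$.

For the second,

$$\frac{\kappa^2}{C}=\frac{u(5-4u)^2(5-3u)^2}{(4-3u)^3}>u(5-3u)\ge\frac{17}{16}.$$

For the third, we use

$$27(10-15u+6u^2)-8(5-3u)^2=5(2-3u)(7-6u)\ge0 .$$

This gives $\theta^2\ge\frac8{27}u^3(5-3u)^2$, and hence

$$\beta^2\theta^2\ge\frac{8\,(5-4u)^2}{27\,u^5(5-3u)^2}\ge\frac8{27}\Big(\frac79\Big)^2\Big(\frac32\Big)^5=\frac{49}{36}. \tag{11}$$

For the fourth, note that $u(5-3u)^2\le500/81$, the maximum being at $u=5/9$. The first inequality in (11) then gives

$$\sqrt2\,\beta\theta\ge\sqrt{\frac{12}{125}}\;\frac{5-4u}{u^2}\ge\frac27\,\frac{5-4u}{u^2}\ge\frac{5-10u+6u^2}{u}=\frac{2s_0+\kappa-2}{s_0}.$$

The last inequality here holds because

$$2(5-4u)-7u(5-10u+6u^2)=(2-3u)(5-14u+14u^2)\ge0.$$

*Step 2: reduction to a quadratic in $a$.* Let $h(s)=(s+1)^5/(s+\kappa)^3$ and $\zeta(s)=(s+1)/(s+\kappa)$. The function $\zeta$ is increasing, takes values in $(0,1)$, and satisfies $\zeta(s_0)=u$. We have

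$$h=(s+1)^2\zeta^3,\qquad h'=(s+1)\zeta^3(5-3\zeta),\qquad h''=2H(\zeta).$$

Using $s_0+1=(5-3u)s_0$, we find $h(s_0)=s_0/C$ and $h'(s_0)=1/C$. Thus $s/C$ is the tangent line at $s_0$ to the convex function $h$, and we may define

$$z=\sqrt{h(s)-s/C},\qquad r=\sqrt{s(s+\tfrac12)} .$$

The left side of (9) minus the right side equals

$$F=2\Gamma r^2a^2-\big(\beta z^2+p(s)\big)a+Cz^2 .$$

*Step 3: the case $s\le s_0$.* The function $\beta z^2+p(s)$ is convex in $s$. Its values at $0$ and $s_0$ are $C/\kappa^2-1$ and $p(s_0)$, both negative by (10). It is therefore negative on $[0,s_0]$. So $F\ge0$, and $F>0$ if $a>0$.

*Step 4: the case $s>s_0$.* Since $8\Gamma C=(1+\beta)^2$, the arithmetic–geometric mean inequality gives

$$F\ge a\,\big[(1+\beta)rz-\beta z^2-p(s)\big].$$

Let $y=s-s_0$. On $[s_0,\infty)$ we have $\theta^2\le h''/2\le1$, so Taylor's theorem gives $z=\tau y$ for some $\tau\in[\theta,1]$. Also $r'=(s+\frac14)/r\ge1$, and $r(s_0)\ge\sqrt2\,s_0$ because $s_0\le\frac12$. Hence $r\ge y+\sqrt2\,s_0$. Finally,

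$$p(s)=p(s_0)+(2s_0+\kappa-2)y+y^2.$$

The square bracket is therefore at least

$$(1-\tau)(\beta\tau-1)\,y^2+\big(\sqrt2\,\beta\theta s_0-(2s_0+\kappa-2)\big)\,y-p(s_0),$$

which is positive by (10). ∎

We can now prove the main result.

**Theorem 2.** *Consider the Tikhonov method with white noise, and let $1\le\gamma\le36$.*

*(i) For every forward matrix and every $\gamma$-peaked signal,*

$$\lambda_{\mathbf S}^*<c(\gamma)\,\lambda_{\mathbf x}^*. \tag{12}$$

*In particular, every signal satisfies $\lambda_{\mathbf S}^*<c(1)\lambda_{\mathbf x}^*$, where $c(1)=0.53285\ldots$.*

*(ii) The constant is sharp. Let $g$ be the spectrum of any scalar process with $\langle g\rangle=1$ and $\langle g^2\rangle=\gamma$. Then $\lambda_{\mathbf S}^*/\lambda_{\mathbf x}^*\to c(\gamma)$ along a sequence of problems in which $\mathbf G$ is diagonal and the components of $\mathbf X$ are independent, with spectra proportional to $g$.*

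For $\gamma=1$ one can take $g\equiv1$ in either setting. In the density setting every $\gamma$ occurs, because a first-order autoregression with coefficient $\phi$ has $\langle g^2\rangle=(1+\phi^2)/(1-\phi^2)$.

*Proof.* Choose $u$ with $\Gamma(u)=\gamma$.

(i) At least one $\bar a_i$ is positive. By (5), (6), Lemma 2 and (4),

$$\varepsilon_{\mathbf S}'(\lambda)\ge\frac{4\alpha^4}{\lambda^3}\sum_{i=1}^M\frac{s_i\,q_\gamma(s_i,\bar a_i)}{(s_i+1)^5}>\frac{4C\alpha^4}{\lambda^3}\sum_{i=1}^M\frac{s_i(\kappa\bar a_i-1)}{(s_i+\kappa)^3}=\frac{2C\alpha^2}{\lambda}\,\varepsilon_{\mathbf x}'(\kappa\lambda).$$

Lemma 1 now gives (12).

(ii) Let $\alpha=1$ and $\omega^2=2C/(1+\beta)$. By (8) we have $2\gamma\omega^2=(1+\beta)/2$, and so

$$\kappa\omega^2-1=\frac{\beta-1}{\beta+1}>0,\qquad 2\gamma\omega^4-\omega^2=C(\kappa\omega^2-1). \tag{13}$$

Define $\eta>0$ by $\eta(\kappa\omega^2-1)=s_0/(s_0+\kappa)^3$. For large $n$ let $R=\sqrt{n/\eta}>s_0$ and $M=N=n+1$, and take

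$$\mathbf G=\operatorname{diag}(\sqrt R,\dots,\sqrt R,\sqrt{s_0}),\qquad \mathbf S^{\mathbf X}(f)=g(f)\operatorname{diag}(\omega^2,\dots,\omega^2,0).$$

This signal is $\gamma$-peaked, and equality holds in (5). Explicitly,

$$\tfrac12\varepsilon_{\mathbf x}'(\lambda)=\frac{nR(\omega^2\lambda-1)}{(R+\lambda)^3}-\frac{s_0}{(s_0+\lambda)^3},$$

$$\tfrac14\varepsilon_{\mathbf S}'(\lambda)=\frac{nR\,\big[\gamma\omega^4R\lambda(2R+\lambda)+\omega^2(\lambda^2+2R\lambda-R^2)-R\big]}{(R+\lambda)^5}-\frac{s_0^2}{(s_0+\lambda)^5}.$$

As $n\to\infty$ these converge, uniformly on bounded subsets of $[0,\infty)$, to

$$\psi_{\mathbf x}(\lambda)=\eta(\omega^2\lambda-1)-\frac{s_0}{(s_0+\lambda)^3},\qquad \psi_{\mathbf S}(\lambda)=\eta(2\gamma\omega^4\lambda-\omega^2)-\frac{s_0^2}{(s_0+\lambda)^5}.$$

Both limits are strictly increasing. The choice of $\eta$ gives $\psi_{\mathbf x}(\kappa)=0$. By (13) and the identity $Ch(s_0)=s_0$ from the proof of Lemma 2,

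$$\psi_{\mathbf S}(1)=\frac{Cs_0}{(s_0+\kappa)^3}-\frac{s_0^2}{(s_0+1)^5}=0 .$$

Fix $\delta\in(0,1)$. For large $n$ we have $\varepsilon_{\mathbf S}'<0$ on $[0,1-\delta]$, so $\lambda_{\mathbf S}^*\ge1-\delta$. For large $n$ we also have $\varepsilon_{\mathbf x}'(\kappa+\delta)>0$. The function

$$\tfrac12(s_0+\lambda)^3\varepsilon_{\mathbf x}'(\lambda)=nR(\omega^2\lambda-1)\Big(\frac{s_0+\lambda}{R+\lambda}\Big)^3-s_0$$

increases on $[\kappa,\infty)$. Hence $\varepsilon_{\mathbf x}'>0$ on $[\kappa+\delta,\infty)$, and $\lambda_{\mathbf x}^*\le\kappa+\delta$. The ratio $\lambda_{\mathbf S}^*/\lambda_{\mathbf x}^*$ is thus eventually at least $(1-\delta)/(\kappa+\delta)$. Together with (i), this proves the claim. ∎

**Corollary 2.** *In the density setting with white noise, the inequality $\lambda_{\mathbf S}^*<\lambda_{\mathbf x}^*/2$ holds for all forward matrices and all $\gamma$-peaked signals if and only if*

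$$\gamma\ge\Gamma(1-1/\sqrt6)=1.137\ldots .$$

*In either setting it fails for some temporally white Gaussian signal with independent components.*

*Proof.* The equation $\kappa(u)=2$ reads $6u^2-12u+5=0$, and its root in $[\frac14,\frac23]$ is $1-1/\sqrt6$. Now apply Theorem 2 and the strict monotonicity of $c$. ∎

**Remark 3.** This threshold is low. Suppose that $\mathbf X$ is any instantaneous mixture of independent sources, each with lag-one autocorrelation at least $0.27$. Every nonzero $\mathbf v_i^t\mathbf X$ then has the same property. By Parseval's identity the signal is $\gamma$-peaked with $\gamma=1+2(0.27)^2>1.14$, so the factor $1/2$ applies.

The bound also holds for individual realizations, with all cross terms between signal and noise retained.

**Corollary 3.** *Assume the hypotheses of Theorem 2(i) in the Welch setting. Let $\mathbf X$ be strictly stationary and mixing, and let the vectors $\mathbf N(t)$ be independent and identically distributed. Keep $L$, $d$ and $w$ fixed and use all segments contained in the record. Then, almost surely, the minimizers of the sample errors (1) satisfy (12) for all sufficiently large $T$.*

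*Proof.* The pair $(\mathbf X,\mathbf N)$ is mixing, hence ergodic under the shifts by $1$ and by $d$. By the ergodic theorem, the sample second moments of $(\mathbf x,\mathbf y)$ and the matrices $\mathbf S^{\mathbf x}(f)$ and $\mathbf S^{\mathbf y}(f)$ converge almost surely to their expectations.

The errors (1) are polynomials in these quantities and in $\mathbf W_\lambda$, which is continuous on the compact interval $[0,\infty]$. They therefore converge uniformly to $\varepsilon_{\mathbf x}$ and $\varepsilon_{\mathbf S}$. Every limit point of pairs of sample minimizers is then a pair $(\lambda_{\mathbf x}^*,\lambda_{\mathbf S}^*)$. If (12) failed for infinitely many $T$, some limit point would violate it too, contradicting Theorem 2. ∎

The next theorem isolates the effect of temporal structure. Part (i) proves the suggestion made in [8, Section 6], and part (ii) with $\gamma=1$ contains [8, Theorem 2].

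**Theorem 3.** *Consider the Tikhonov method with white noise.*

*(i) Let $\mathbf X^0$ be temporally white with the same covariance as $\mathbf X$, and let $\lambda^0$ minimize its cross-spectral error $\varepsilon_{\mathbf S}^0$. The two signals have the same error $\varepsilon_{\mathbf x}$. If $\mathbf G\mathbf S^{\mathbf X}(f)\mathbf G^t$ is not almost everywhere constant, then $\lambda_{\mathbf S}^*<\lambda^0$.*

*(ii) If $\omega_1=\dots=\omega_M=\omega$ and the signal is $\gamma$-peaked, for any $\gamma\ge1$, then*

$$\lambda_{\mathbf x}^*=\frac{\alpha^2}{\omega^2},\qquad \lambda_{\mathbf S}^*<\frac{\lambda_{\mathbf x}^*}{1+\sqrt\gamma}.$$

*Proof.* (i) The error (2) depends only on the covariance. Splitting each mean square in (3) into a squared mean and a variance gives

$$\varepsilon_{\mathbf S}-\varepsilon_{\mathbf S}^0=\sum_{i,j=1}^N(1-\varphi_i\varphi_j)^2\big\langle|A_{ij}-\langle A_{ij}\rangle|^2\big\rangle .$$

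Some variance with $i,j\le M$ is nonzero, so this difference has positive derivative on $(0,\infty)$. By Corollary 1 and Theorem 2, $0<\lambda^0<\infty$. Hence $\varepsilon_{\mathbf S}\ge\varepsilon_{\mathbf S}(\lambda^0)$ on $[\lambda^0,\infty]$ and $\varepsilon_{\mathbf S}'(\lambda^0)>0$, which proves the claim.

(ii) The value of $\lambda_{\mathbf x}^*$ follows from (4), and all the $\bar a_i$ equal $a=\lambda/\lambda_{\mathbf x}^*$. Write

$$q_\gamma(s,a)=a(2\gamma a-1)\,s^2+(\gamma a^2+2a-1)\,s+a .$$

At $a=1/(1+\sqrt\gamma)$ we have $2\gamma a\ge1$ and $\gamma a^2+2a-1=a^2$. Both expressions increase with $a$. So $q_\gamma>0$, and hence $\varepsilon_{\mathbf S}'>0$, whenever $a\ge1/(1+\sqrt\gamma)$. ∎

## 5. Beyond white measurement noise

Theorem 2 places no restriction on the correlations of the signal. The assumption on the noise can be relaxed too, but it cannot be dropped. Let $b_0\le1$ be the essential infimum of $b$, and measure the colour of the noise by

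$$\rho=\frac{\langle b^2\rangle}{b_0}\in[1,\infty].$$

White noise corresponds to $\rho=1$.

**Theorem 4.** *Consider the Tikhonov method with a fixed noise spectrum.*

*(i) If $\rho\le3$, then $\lambda_{\mathbf S}^*<\lambda_{\mathbf x}^*$ for every forward matrix and every signal.*

*(ii) If $\rho>6$, then in the density setting the ratio $\lambda_{\mathbf S}^*/\lambda_{\mathbf x}^*$ is unbounded over forward matrices and signals.*

*Proof.* (i) Fix $i$ and omit it from the notation, so that $\varphi=s/(s+1)$. The expression averaged in (5) equals $(s+1)^2Q$, where

$$Q=\varphi(1+\varphi)a^2+(1-2\varphi^2)ab-\varphi(1-\varphi)b^2 .$$

Using $a\ge0$, $\varphi(1+\varphi)\ge2\varphi^2$ and $b-b_0\ge\varphi^2(b-b_0)$, we get

$$\begin{aligned}Q-b_0(a-1)&\ge2\varphi^2a^2-\varphi^2(b+b_0)a-\varphi(1-\varphi)b^2+b_0\\&\ge b_0-\varphi(1-\varphi)b^2-\tfrac18\varphi^2(b+b_0)^2 .\end{aligned}$$

Now $\langle b^2\rangle\le3b_0$ and $\langle(b+b_0)^2\rangle=b_0(\rho+2+b_0)<6b_0$. The last inequality is strict because $b_0=1$ forces $\rho=1$. Therefore

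$$\langle Q\rangle-b_0(\bar a-1)>b_0\big(1-\tfrac32\varphi\big)^2\ge0 .$$

By (4) and (5), inequality (7) holds with $\kappa=1$ and $C=b_0$, and Lemma 1 applies.

(ii) By scaling we may take $\alpha=1$. Put $b_2=\langle b^2\rangle$. The symmetric set $\{f:b(f)<b_2/6\}$ has positive measure. Let $g$ be its indicator function, normalized so that $\langle g\rangle=1$. Then $\langle gb\rangle<b_2/6$, so we can fix an integer $k\ge1$ and a number $\delta\in(0,2)$ such that, with $s=1/k$,

$$B:=\langle gb\rangle+s\langle g^2\rangle<\frac{\delta b_2}{12}. \tag{14}$$

For $R>1$ and $n\ge1$, take a diagonal problem with independent components of two kinds:

- $kn$ components with squared singular value $s$ and spectrum $g$;
- one component with zero signal for each squared singular value $\mu_j=e^{j/(\delta n)}$, $j\in\mathbb Z$, that lies in $[1/R,R]$.

Write $D_{\mathbf x}(\lambda)=(\varepsilon_{\mathbf x}(\lambda)-\varepsilon_{\mathbf x}(\infty))/n$, and define $D_{\mathbf S}$ in the same way. Proposition 1 gives

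$$D_{\mathbf x}(\lambda)=\frac{1-s-2\lambda}{(s+\lambda)^2}+\frac1n\sum_j\frac{\mu_j}{(\mu_j+\lambda)^2},\qquad D_{\mathbf S}(\lambda)\ge-\frac{2B}{(s+\lambda)^2}+\frac{b_2}n\sum_j\frac{\mu_j^2}{(\mu_j+\lambda)^4}.$$

For the second formula we used $\big(g-\varphi^2(g+b/s)\big)^2-g^2\ge-2\varphi^2g(g+b/s)$. As $n\to\infty$, the Riemann sums converge uniformly for bounded $\lambda\ge0$:

$$\frac1n\sum_j\frac{\mu_j}{(\mu_j+\lambda)^2}\to\delta\int_{1/R}^R\frac{d\mu}{(\mu+\lambda)^2}\le\frac\delta\lambda,\qquad \frac1n\sum_j\frac{\mu_j^2}{(\mu_j+\lambda)^4}\to\delta\int_{1/R}^R\frac{\mu\,d\mu}{(\mu+\lambda)^4}.$$

Since $\delta<2$, there are $\lambda_1,\epsilon>0$, independent of $R$, with

$$\frac{1-s-2\lambda_1}{(s+\lambda_1)^2}+\frac\delta{\lambda_1}=-2\epsilon.$$

For each $R$ and all large $n$ we thus have $D_{\mathbf x}(\lambda_1)\le-\epsilon$. Since $D_{\mathbf x}(\lambda)\ge-2/\lambda$ for all $\lambda>0$, it follows that $\lambda_{\mathbf x}^*\le2/\epsilon$.

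On the other hand, uniformly in $\lambda\ge0$,

$$\int_{1/R}^R\frac{\mu\,d\mu}{(\mu+\lambda)^4}\ge\int_{1/R}^R\frac{\mu\,d\mu}{(\mu+s+\lambda)^4}\longrightarrow\frac1{6(s+\lambda)^2}\qquad(R\to\infty).$$

Given any $\Lambda>0$, choose first $R$ and then $n$ large. By (14), $D_{\mathbf S}>0=D_{\mathbf S}(\infty)$ on $[0,\Lambda]$. Hence $\lambda_{\mathbf S}^*>\Lambda$, while $\lambda_{\mathbf x}^*\le2/\epsilon$. ∎

## 6. Discussion and open problems

Under white measurement noise, the recommendation to regularize less for the cross-spectrum than for the signal does not depend on a model of the sources. For the Tikhonov method, the optimal parameter is smaller by a factor of more than $1.87$, whatever the forward matrix, the source strengths and the couplings. Unequal source strengths can push the ratio slightly above the value $1/2$ of [8], and temporal structure pushes it down. The second effect agrees with the trend reported in [9], although that study uses normalized errors and our theorems concern the errors of [8].

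Two quantitative questions remain. For $\gamma>36$ the bound $c(36)$ is still valid, but we have not determined the best constant. For coloured noise, Theorem 4 leaves open whether the ratio is bounded when $3<\rho\le6$.

Our results compare oracle parameters, and Corollary 3 does not say how long a record must be. It would be useful to have finite-record bounds, as well as similar comparisons for nonlinear connectivity measures such as coherence and for iterative regularization methods.
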